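# The Price of Local Link Selection in Degree-Limited Satellite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multihop network in which every satellite has $d$ antennas and a link works only when its two ends point at each other. Link states are independent across links and slots, links do not interfere, and the satellites share random bits and old information. We ask what fraction of the capacity region is lost, in the worst network, when pointing is decided after $k$ rounds of messages between neighbors. With no messages the loss is $(\kappa+o(1))d^{-1/2}$ as $d\to\infty$, where $\kappa=(1+\sqrt2)/(2\sqrt\pi)\approx0.681$. One round, in which each satellite broadcasts a single price, reduces the loss to $O(d^{-3/4})$. For large $d$ this order is optimal, and it remains optimal when $d^{1/8}$ rounds of unlimited messages are allowed. The upper bounds do not depend on the size or the degrees of the visibility graph, and they are attained by a Lyapunov algorithm that needs no prior statistics. The results concern communication; we do not bound the time needed to compute the prices.

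## 1. Introduction

A narrow-beam inter-satellite link carries data only while both ends point at each other, and a satellite has a limited number $d$ of terminals. Li et al. [1] brought these two constraints into the Lyapunov framework of [2], [3]. Their Degree-Limited Scheduling Algorithm (DLSA) comes within $O(1/V)$ of the optimal utility without knowing the link statistics, and they suggest that it is easy to distribute when links do not interfere.

This is true of power allocation, but not of link selection. Even without interference, link selection is a maximum weight $d$-matching problem, and the right choice at one satellite can depend on links far away. Queue lengths change slowly and can be circulated with a delay, whereas link states expire at the end of the slot. The real question about a distributed DLSA is therefore how much capacity survives when pointing must be decided locally.

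Several lines of work come close to this question. [4] and [5] characterize scheduling with local or delayed state information for a given system. [6] shows that, on worst-case graphs, a constant number of rounds cannot approximate a maximum matching within a constant factor. [7] introduces distributed matching with independent random edges and obtains, for $d=1$ on general graphs, ratio $0.39$ in two rounds and, for equal edge probabilities, $0.68-\epsilon$ in $\mathrm{poly}(1/\epsilon)$ rounds. [8] analyzes single-round matching protocols on random bipartite graphs. [9] and [10] limit the number of edges examined but compute the matching centrally. Contention resolution schemes based on random priorities give the ratio $(1-e^{-2})/2$ for matchings [11], [12], and a loss of order $d^{-1/2}$ is familiar for a single constraint of capacity $d$ [13]. We know of no earlier tight trade-off between rounds and antennas.

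Let $\varepsilon_k(d)$ be the worst-case fraction of the capacity region lost with $k$ rounds. For independent, non-interfering links we prove that, as $d\to\infty$,

$$\varepsilon_0(d)=\frac{\kappa+o(1)}{\sqrt d},\qquad\qquad \varepsilon_k(d)=\Theta(d^{-3/4})\ \text{ uniformly for }1\le k\le d^{1/8}.$$

Thus the first round changes the exponent, and polynomially many further rounds change only the constant. We also bound $\varepsilon_0(d)$ closely for every $d$. With four antennas it lies between $0.273$ and $0.319$.

The exponent $3/4$ arises as follows. A satellite that adapts its price to its own links changes the fate of only about $\sqrt d$ of them. The load that its neighbors cannot predict therefore has variance about $\sqrt d$, rather than $d$, on average. The difficulty is that this variance may concentrate on the satellites whose links are most valuable. We let every satellite request a surplus of links in proportion to the variance it suffers, and we charge that surplus to the neighbors that cause it.

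Section 2 gives the model. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 constructs networks on which no policy does substantially better.

## 2. The Network Model

### 2.1 Network & Utility Function

Time is slotted, and the visibility graph $\mathcal G=(\mathcal N,\mathcal L)$ is finite, simple and undirected. Packets of type $c$ leave the network only at node $c$. In slot $t$, node $v\ne c$ admits $R_v^c(t)\in[0,R_{\max}]$ of them. The utility is $U(\mathbf r)=\sum_{v,c}U_v^c(r_v^c)$, where each term is continuous, concave, nondecreasing and zero at zero. We write $\bar{\mathbf r}(t)$ for the expected admission rates averaged over the first $t$ slots.

### 2.2 Channel

Link $e$ has a state $s_e(t)$, seen by both ends, in a finite set whose elements all have positive probability. States are i.i.d. over slots and **independent across links**. Different links may have different laws.

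In each slot every node points at no more than $d$ neighbors. The links chosen by both ends are *established*. They form a $d$-matching $M(t)$, that is, a subgraph of maximum degree at most $d$.

### 2.3 Transmission Rate

On an established link $e=uv$, the ends choose a power pair $p=(p_{uv},p_{vu})$ from a finite set containing $(0,0)$. They obtain bounded nonnegative rates $\mu_{uv}(s_e,p)$ and $\mu_{vu}(s_e,p)$, which they divide among packet types. Other links use no power and carry nothing. The average power of node $v$ may not exceed $P_v$.

The model of [1] also allows interference and correlated links. We exclude both, so the only couplings within a slot are the degree limit and mutual pointing.

### 2.4 Queue

The backlogs and the virtual power queues start at zero and obey

$$Q_v^c(t+1)\le\Big[Q_v^c(t)-\sum_u\mu_{vu}^c(t)\Big]^++\sum_u\mu_{uv}^c(t)+R_v^c(t),\qquad Z_v(t+1)=[Z_v(t)-P_v]^++\sum_up_{vu}(t),$$

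with $Q_c^c=0$. A queue $X$ is mean rate stable if $\mathbb E X(t)/t\to0$. Mean rate stability of $Z_v$ implies the power constraint.

The capacity region $\Lambda$ consists of the admission rates $\mathbf r$ for which some stationary randomized policy that sees all link states satisfies

$$r_v^c+\mathbb E\sum_u\mu_{uv}^c\le\mathbb E\sum_u\mu_{vu}^c\quad(v\neq c),\qquad\mathbb E\sum_up_{vu}\le P_v.\tag{1}$$

The optimal centralized utility is $\max_{\mathbf r\in\Lambda}U(\mathbf r)$ [3].

### 2.5 Utility Maximization with Limited Communication

In a *$k$-round policy*, the pointing of $v$ in slot $t$ may depend on the network description, shared random bits and the whole past. Of the current states, it may use only those of links with an endpoint within distance $k$ of $v$. This is all that $k$ rounds of unlimited messages between neighbors can convey, on a control channel separate from the $d$ antennas.

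We define $\varepsilon_k(d)$ as the infimum of the $\varepsilon\in[0,1]$ with the following property. For every network, utility and $\eta>0$, some $k$-round policy keeps all queues mean rate stable and achieves

$$\liminf_{t\to\infty}U(\bar{\mathbf r}(t))\ge\max_{\mathbf r\in\Lambda}U((1-\varepsilon)\mathbf r)-\eta .$$

We also need a one-slot version of the problem. Let the links have independent, nonnegative, finitely valued weights $w_e$, and let $\mathrm{OPT}$ be the maximum weight of a $d$-matching. A *$k$-round rule* chooses the pointing from the same local view of the weights, their laws and shared random bits. It is *$\alpha$-efficient* if $\mathbb E\,w(M)\ge\alpha\,\mathbb E\,\mathrm{OPT}$.

## 3. Local Degree-Limited Scheduling Algorithm

### 3.1 LDLSA

The Local Degree-Limited Scheduling Algorithm (LDLSA) has a parameter $V>0$. It assumes that queue lengths and link states reach all nodes after some fixed delay of $T$ slots. Let $\hat Q,\hat Z$ be the queue lengths at slot $t-T$, taken as zero if $t<T$. In slot $t$ it does the following.

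**Data Admission**: Choose $R_v^c(t)\in[0,R_{\max}]$ to maximize $VU_v^c(R)-\hat Q_v^cR$.

**Link Weights**: With $W_{uv}=\max_c[\hat Q_u^c-\hat Q_v^c]^+$, give link $e=uv$ the weight

$$w_e(s)=\max_p\big\{W_{uv}\mu_{uv}(s,p)+W_{vu}\mu_{vu}(s,p)-\hat Z_up_{uv}-\hat Z_vp_{vu}\big\}\ge0.\tag{2}$$

**Link Selection**: Estimate the law of each $s_e$ by its frequencies before slot $t-T$, adding one to every count. Build a rule of Section 3.2 for the resulting weight laws, and apply it to the weights $w_e(s_e(t))$.

**Power Allocation & Routing**: On each established link use the maximizer in (2). If $W_{uv}>0$, give the rate from $u$ to $v$ to a type that attains $W_{uv}$.

### 3.2 Pointing Rules

Both rules use independent shared numbers $\omega_e$, uniform on $[0,1]$.

***Silent rule (no messages).*** Choose functions $\xi_e(w_e)\in[0,1]$ that maximize $\sum_e\mathbb E\{w_e\xi_e\}$ subject to $\sum_{e\ni v}\bar\xi_e\le d$ for all $v$, where $\bar\xi_e=\mathbb E\xi_e$. Ignore links with $\bar\xi_e=0$.

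Let $q(s)=\Pr(\mathrm{Poisson}(ds)<d)$. For $y\in[0,1]^{\mathcal L}$, let $q_{v,e}(y)$ be the probability that fewer than $d$ of the links $f\ne e$ at $v$ are present, when each is present independently with probability $y_f$. Solve

$$y_e'(s)=\bar\xi_e\prod_{v\in e}\frac{q(s)}{\max\{q(s),q_{v,e}(y(s))\}},\qquad y_e(0)=0,\quad0\le s\le1.\tag{3}$$

The right side is Lipschitz in $y$ and lies in $[0,\bar\xi_e]$, so a solution exists and $y_e\le\bar\xi_e$. The *stamp* of $e$ is the first $s\le1$ with $\xi_e(w_e)y_e(s)\ge\bar\xi_e\omega_e$, if there is one. Each node points along its $d$ earliest stamped links, or along all of them if it has fewer.

***Price rule (one round).*** Fix a large integer $K$, and put $\delta=K^{-2}$ and $\theta=\frac12d^{-1/4}$. To break ties, add $\delta J_e$ to each weight, where the shared $J_e$ are independent and uniform on $\{1,\dots,K\}$. In this rule and in Lemmas 3 and 4, $w_e$ denotes the perturbed weight.

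Let $\sigma_v=(w_e)_{e\ni v}$, $h(z)=\min\{1,z^+/\delta\}$ and $H(z)=\int_{-\infty}^zh$. Choose *price functions* $\lambda_v=\lambda_v(\sigma_v)\ge0$ that minimize

$$D=d\sum_v\mathbb E\lambda_v+\sum_{e=uv}\mathbb E\,H(w_e-\lambda_u-\lambda_v).\tag{4}$$

This is a smooth, coercive, finite-dimensional convex program. For $e=uv$ put

$$x_e=h(w_e-\lambda_u-\lambda_v),\qquad\pi_{v,e}=\mathbb E\{x_e\mid\sigma_v\}.$$

Since $\mathcal G$ is simple, $\sigma_u$ and $\sigma_v$ are independent given $w_e$. Hence $\pi_{v,e}=F_{v,e}(w_e,\lambda_v)$, where

$$F_{v,e}(w,\ell)=\mathbb E\{h(w-\lambda_u-\ell)\mid w_e=w\}.$$

The function $g_v(\ell)=\sum_{e\ni v}F_{v,e}(w_e,\ell)$ is continuous and nonincreasing. The *reference price* $\ell_v$ is the least constant $\ell\ge0$ with $\mathbb Eg_v(\ell)\le d$.

Call $e=uv$ *regular at $v$* if $w_e-\lambda_v-\ell_u\notin(0,\delta)$. The *request* of $v$ on $e$ is

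$$\nu_{v,e}=\theta(1-x_e)\,\pi_{v,e}\,\mathbf 1\{e\text{ is regular at }v\}.\tag{5}$$

The rule has three steps.

1. Each node $v$ broadcasts $\lambda_v$.
2. Link $e=uv$ is *offered* if $\omega_e<x_e+\nu_{u,e}+\nu_{v,e}$. This threshold is at most one.
3. Each node points along its $d$ heaviest offered links, or along all of them if it has fewer.

### 3.3 Implementation of LDLSA

The threshold in step 2 depends only on $w_e,\lambda_u,\lambda_v$, so both ends can evaluate it after the broadcast. Everything else is prepared from old information.

Preparing the silent rule takes a linear program with one variable per link state, followed by (3). Program (4) has one variable for each node and local state, which is exponential in the visibility degree. We make no claim about its running time.

## 4. Performance Analysis

Let $\Gamma_j,\Gamma_j'$ be independent gamma variables of shape $j$ and unit scale. Since $q(s)=\Pr(\Gamma_d>ds)$, we may define

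$$\beta_d=\int_0^1q(s)^2\,ds=\frac1d\,\mathbb E\min\{\Gamma_d,\Gamma_d',d\}.$$

Then $1-\beta_d\le\mathbb E|\Gamma_d-d|/d\le d^{-1/2}$. The central limit theorem and uniform integrability give

$$\sqrt d\,(1-\beta_d)\to\mathbb E\max\{0,G,G'\}=\frac1{\sqrt{2\pi}}+\frac1{2\sqrt\pi}=\kappa,\tag{6}$$

where $G,G'$ are independent standard normal variables. We prove five lemmas before the main theorem of this section.

***Lemma 1.*** Let $S$ be a finite sum of independent Bernoulli variables and let $\Pi$ be Poisson with positive mean. If $\mathbb E\min\{S,d\}\le\mathbb E\min\{\Pi,d\}$, then $\Pr(S\ge d)\le\Pr(\Pi\ge d)$.

**Proof**

By Newton's inequalities, $j!\Pr(S=j)$ is log-concave with no internal zeros. So $I=\{j:\Pr(S=j)>\Pr(\Pi=j)\}$ is an interval. Suppose that $\Pr(S\ge d)>\Pr(\Pi\ge d)$. Then $I$ contains an index that is at least $d$.

For each $j<d$, either $I$ contains $j,\dots,d-1$, or it contains no index below $j$. In both cases $\Pr(S\ge j)\ge\Pr(\Pi\ge j)$. Summing over $1\le j\le d$ contradicts the hypothesis. □

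***Lemma 2.*** The silent rule is $\beta_d$-efficient.

**Proof**

The links are stamped independently, and $e$ is stamped by time $s$ with probability $y_e(s)$. Let $S_v(s)$ count the links at $v$ stamped by time $s$. By (3),

$$\frac{\mathrm d}{\mathrm ds}\mathbb E\min\{S_v(s),d\}=\sum_{e\ni v}y_e'\,q_{v,e}\le\sum_{e\ni v}\bar\xi_e\,q(s)\le d\,q(s)=\frac{\mathrm d}{\mathrm ds}\mathbb E\min\{\mathrm{Poisson}(ds),d\}.$$

Integrating and applying Lemma 1 gives $q_{v,e}\ge\Pr(S_v(s)<d)\ge q(s)$. Thus (3) becomes $y_e'q_{u,e}q_{v,e}=\bar\xi_eq^2$ for $e=uv$. The other links at $u$ and at $v$ are disjoint, so

$$\Pr(e\in M\mid w_e)=\frac{\xi_e(w_e)}{\bar\xi_e}\int_0^1y_e'\,q_{u,e}\,q_{v,e}\,ds=\beta_d\,\xi_e(w_e).$$

The conditional probabilities that $e$ lies in a maximum weight $d$-matching are a feasible choice of $\xi$. Hence $\sum_e\mathbb E\{w_e\xi_e\}\ge\mathbb E\,\mathrm{OPT}$, and the lemma follows. □

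For $d=1$ this recovers the constant known from [11], [12]. Slowing arrivals so as to meet a target probability exactly is a standard device in contention resolution [13], [14].

We turn to the price rule. Put $\zeta_v=|g_v(\ell_v)-\mathbb Eg_v(\ell_v)|$.

***Lemma 3.*** The prices satisfy the following.

(a) $g_v(\lambda_v)\le d$, and $\sum_e\mathbb E\{w_ex_e\}\ge\mathbb E\,\mathrm{OPT}-|\mathcal L|\delta/2$.

(b) $|g_v(\lambda_v)-g_v(\ell_v)|\le\zeta_v$, and $\mathbb E\zeta_v\le\sqrt d$.

(c) The requests made to $v$ by its neighbors satisfy $\sum_{e=uv}\mathbb E\,\nu_{u,e}\le\theta\sqrt d$.

**Proof**

(a) The optimality conditions of (4) say that $g_v(\lambda_v)=\sum_{e\ni v}\pi_{v,e}\le d$, with equality when $\lambda_v>0$. Write $\rho_e=w_e-\lambda_u-\lambda_v$. Since $zh(z)\ge H(z)\ge z^+-\delta/2$,

$$\sum_e\mathbb E\{w_ex_e\}=d\sum_v\mathbb E\lambda_v+\sum_e\mathbb E\{\rho_eh(\rho_e)\}\ge\mathbb E\Big\{d\sum_v\lambda_v+\sum_e\rho_e^+\Big\}-\frac{|\mathcal L|\delta}2 .$$

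The quantity in the last braces is at least the weight of every $d$-matching.

(b) If $\lambda_v>\ell_v$, then $g_v(\ell_v)\ge g_v(\lambda_v)=d\ge\mathbb Eg_v(\ell_v)$. If $\lambda_v<\ell_v$, then $\ell_v>0$ and $g_v(\ell_v)\le g_v(\lambda_v)\le d=\mathbb Eg_v(\ell_v)$. This proves the first claim. The second holds because $g_v(\ell_v)$ is a sum of independent $[0,1]$-valued terms with mean at most $d$.

(c) For $e=uv$ let $\chi_e=h(w_e-\lambda_u-\ell_v)$, which is a function of $\sigma_u$. If $e$ is regular at $u$, then $\chi_e\in\{0,1\}$, and

$$\mathbb E\{\nu_{u,e}\mid\sigma_u\}=\theta\pi_{u,e}(1-\pi_{u,e})\le\theta|\pi_{u,e}-\chi_e|\le\theta\,\mathbb E\{|x_e-\chi_e|\mid\sigma_u\}.$$

Otherwise $\nu_{u,e}=0$. So $\mathbb E\nu_{u,e}\le\theta\,\mathbb E|x_e-\chi_e|$.

Now condition on $\sigma_v$ instead. Every nonzero difference $x_e-\chi_e$ at $v$ has the sign of $\ell_v-\lambda_v$. Therefore

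$$\sum_{e\ni v}\mathbb E\{|x_e-\chi_e|\mid\sigma_v\}=|g_v(\lambda_v)-g_v(\ell_v)|,$$

and (b) completes the proof. □

Fix a node $v$ and a level $z\ge0$, and call a link *heavy* if $w_e>z$. Let $N$ be the number of offered heavy links at $v$. With sums over the heavy links $e=uv$ at $v$, define

$$a=\sum\pi_{v,e},\qquad b=\sum\mathbb E\{\nu_{v,e}\mid\sigma_v\},\qquad b'=\sum\mathbb E\{\nu_{u,e}\mid\sigma_v\}.$$

Then $m:=\mathbb E\{N\mid\sigma_v\}=a+b+b'$, and $a\le d$ by Lemma 3(a). The next lemma says that, up to a small error, the overflow at $v$ is covered by the surplus that $v$ itself requested.

***Lemma 4.*** If $d\ge400$, then

$$\mathbb E(N-d)^+\le\mathbb Eb+18\,d^{-3/4}\,\mathbb Ea+|\mathcal L|^3/K.$$

**Proof**

*Ties.* Call $v$ *crowded* if two links $e=uv$ and $e'=u'v$ are irregular at $v$. In that case $w_e-\ell_u$ and $w_{e'}-\ell_{u'}$ differ by less than $\delta$. The reference prices are constants, so the perturbation makes this happen with probability at most $2/K$ for each pair. Thus $v$ is crowded with probability at most $|\mathcal L|^2/K$. This event is determined by $\sigma_v$, and it contributes at most $|\mathcal L|^3/K$ to $\mathbb E(N-d)^+$.

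*Variance.* Fix a value of $\sigma_v$ for which $v$ is not crowded. Let $Y_e$ indicate that $e=uv$ is offered. It depends on $\omega_e$ and on the weights of the other links at $u$. A link has two ends, so each of these independent variables enters at most two of the $Y_e$. Hence each nonconstant component of the Hoeffding decomposition occurs in at most two of the $Y_e$, which gives

$$\operatorname{Var}(N\mid\sigma_v)\le2\sum\operatorname{Var}(Y_e\mid\sigma_v).$$

This is the variance drop lemma; see [15]. In particular, $\operatorname{Var}(N\mid\sigma_v)\le2m$.

For a second bound, let $\bar y_e=\mathbb E\{Y_e\mid\sigma_v\}\ge\pi_{v,e}$. Then

$$\bar y_e(1-\bar y_e)\le\pi_{v,e}(1-\pi_{v,e})+(\bar y_e-\pi_{v,e}).$$

By (5), the terms $\pi_{v,e}(1-\pi_{v,e})$ of the regular heavy links sum to $b/\theta$. At most one link is irregular. With $\Delta=b+b'$ and $\theta\le\frac12$, we obtain

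$$\operatorname{Var}(N\mid\sigma_v)\le2b/\theta+\tfrac12+2\Delta\le3\Delta/\theta+\tfrac12 .$$

*Overflow.* We have $N-d\le N-m+\Delta$. Using $\mathbb EX^+\le\frac12(\mathbb EX+\sqrt{\mathbb EX^2})$,

$$\mathbb E\{(N-d)^+\mid\sigma_v\}\le\tfrac12\Big(\Delta+\sqrt{\Delta^2+3\Delta/\theta+\tfrac12}\Big)\le\Delta+1/\theta .$$

We use this when $m\ge d/2$. When $m<d/2$, we have $(N-d)^+\le(N-m)^2/(2d)$, whose conditional mean is at most $m/d$. In both cases

$$\mathbb E\{(N-d)^+\mid\sigma_v\}\le b+\frac{2m}{\theta d}+b'\,\mathbf 1\{m\ge d/2\}.\tag{7}$$

*The mean load.* Put $\bar x_e=\mathbb E\{x_e\mid w_e\}$. Since $\pi_{u,e}$ is a function of $\sigma_u$, we have $\mathbb E\{\pi_{u,e}\mid\sigma_v\}=\bar x_e$. Therefore

$$b\le\theta a,\qquad b'\le\theta\sum\bar x_e,\qquad\mathbb E\sum\bar x_e=\mathbb Ea,\tag{8}$$

with sums again over the heavy links at $v$. It follows that $\mathbb Em\le2\,\mathbb Ea$.

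*The requests of the neighbors.* We claim that

$$\mathbb E\{b'\,\mathbf 1\{m\ge d/2\}\}\le20\,\theta\,\mathbb Ea/\sqrt d.\tag{9}$$

If $\mathbb Ea\ge d/20$, this follows from Lemma 3(c). Suppose that $\mathbb Ea<d/20$, and put

$$A=\sum\Big(\tfrac32F_{v,e}(w_e,\ell_v)+\tfrac12\bar x_e\Big).$$

By monotonicity and Lemma 3(b), $a$ differs from $\sum F_{v,e}(w_e,\ell_v)$ by at most $\zeta_v$. So (8) gives

$$m\le A+\tfrac32\zeta_v,\qquad\mathbb EA\le2\,\mathbb Ea+\tfrac32\sqrt d\le0.175\,d .$$

The variable $A$ is a sum of independent terms in $[0,2]$, one for each link at $v$, so $\operatorname{Var}A\le2\,\mathbb EA\le d$. Hence $\mathbb E(A+\frac32\zeta_v-\mathbb EA)^+\le\frac52\sqrt d$.

Changing one weight changes $A+\frac32\zeta_v$ by less than $4$. By Markov's inequality, for every link $e$ at $v$ and every value of $w_e$,

$$\Pr(m\ge d/2\mid w_e)\le\Pr\big(A+\tfrac32\zeta_v\ge d/2-4\big)\le\frac{2.5\sqrt d}{0.315\,d}\le\frac{20}{\sqrt d}.$$

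Multiply by $\theta\bar x_e\mathbf 1\{w_e>z\}$, take expectations and sum over $e$. By (8), this proves (9).

Finally, take expectations in (7). The coefficient of $\mathbb Ea$ is $4/(\theta d)+20\theta/\sqrt d=18d^{-3/4}$. □

***Lemma 5.*** If $d\ge400$, then for every graph and weight law the price rule is $(1-37d^{-3/4})$-efficient for all sufficiently large $K$.

**Proof**

Assume $\mathbb E\,\mathrm{OPT}>0$, since otherwise there is nothing to prove. Work first with the perturbed weights. Let $X(z)=\sum_e\mathbb E\{x_e\mathbf 1\{w_e>z\}\}$, and give $N,a,b$ the subscript of their node. Then $\sum_v\mathbb Ea_v=2X(z)$, and the expected number of offered heavy links is $X(z)+\sum_v\mathbb Eb_v$.

Node $v$ prefers heavier links, so it declines exactly $(N_v-d)^+$ offered heavy links. By Lemma 4,

$$\mathbb E|\{e\in M:w_e>z\}|\ge X(z)+\sum_v\big(\mathbb Eb_v-\mathbb E(N_v-d)^+\big)\ge(1-36d^{-3/4})X(z)-\frac{|\mathcal N||\mathcal L|^3}K.$$

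Integrate from $z=0$ to the largest possible weight and use Lemma 3(a). Removing the perturbation costs at most $|\mathcal L|/K$. For the original weights we obtain

$$\mathbb E\,w(M)\ge(1-36d^{-3/4})\,\mathbb E\,\mathrm{OPT}-O(1/K),$$

and the lemma follows. □

***Theorem 1.*** In the model of Section 2, run LDLSA either with the silent rule and $\alpha=\beta_d$, or, for $d\ge400$, with the price rule and $\alpha=1-37d^{-3/4}$. In the second case choose $K$ in each slot as in Lemma 5. Then all queues are mean rate stable, the power constraints hold, and

$$\liminf_{t\to\infty}U(\bar{\mathbf r}(t))\ge\max_{\mathbf r\in\Lambda}U(\alpha\mathbf r)-\frac BV,$$

where $B$ depends on the network and on $T$ but not on $V$.

**Proof**

We use the drift argument of [1], [3]. Let $L(t)=\frac12\sum Q_v^c(t)^2+\frac12\sum Z_v(t)^2$. Queues change by bounded amounts in each slot, so using $\hat Q,\hat Z$ in place of the current values costs a constant. Squaring the queue dynamics and using (2) gives

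$$L(t+1)-L(t)\le B+\sum\hat Q_v^cR_v^c(t)-w(M(t))-\sum\hat Z_vP_v.\tag{10}$$

Fix $\mathbf r\in\Lambda$ and $\eta>0$, and condition on the history before slot $t-T$. By (1),

$$\mathbb E\,\mathrm{OPT}\ge\sum\hat Q_v^cr_v^c-\sum\hat Z_vP_v.$$

Call the history *good* if the estimated probability of every joint link state is within a factor $e^{\eta}$ of the true one. Both $w(M)$ and $\mathrm{OPT}$ are nonnegative. So on a good history, Lemma 2 or Lemma 5 gives $\mathbb E\,w(M(t))\ge\alpha'\,\mathbb E\,\mathrm{OPT}$ under the true law, with $\alpha'=\alpha e^{-2\eta}\le1$. Hence

$$\mathbb E\,w(M(t))+\sum\hat Z_vP_v\ge\alpha'\sum\hat Q_v^cr_v^c .$$

Comparing the admission decision with $\alpha'\mathbf r$ in (10), we find that on a good history

$$\mathbb E\{L(t+1)-L(t)-VU(\mathbf R(t))\}\le B-VU(\alpha'\mathbf r).$$

By Hoeffding's inequality, the probability of a bad history is exponentially small in $t$. Queues are $O(t)$, so bad histories add a summable error.

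Summing over slots gives $\mathbb EL(t)=O(t)$, which implies mean rate stability. With Jensen's inequality it also gives $\liminf U(\bar{\mathbf r}(t))\ge U(\alpha'\mathbf r)-B/V$. Let $\eta\to0$. □

## 5. Worst-Case Networks

We now construct networks that limit every policy. They are *ON/OFF graphs*, in which every weight is $0$ or $1$. Symbols introduced in a proof are local to it.

***Lemma 6.*** Suppose that on some ON/OFF graph with $\mathbb E\,\mathrm{OPT}>0$, every $k$-round rule has $\mathbb E\,w(M)\le\alpha\,\mathbb E\,\mathrm{OPT}$. Then $\varepsilon_k(d)\ge1-\alpha$.

**Proof**

Let an established ON link carry one packet in each direction, and make the power budgets nonbinding. Take $R_{\max}=1$, and let the utility be the total admission rate. A centralized policy achieves $2\,\mathbb E\,\mathrm{OPT}$ with single-hop traffic.

Given the past, a $k$-round policy is a $k$-round rule. Whatever its routing, it delivers at most $2\alpha\,\mathbb E\,\mathrm{OPT}$ packets per slot in expectation. Mean rate stability imposes the same bound on its long-run admission rate. □

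***Lemma 7.*** For every $d$, $\varepsilon_0(d)\ge\binom{2d}d4^{-d}$. As $d\to\infty$, $\varepsilon_0(d)\ge(\kappa-o(1))d^{-1/2}$.

**Proof**

Take a complete graph on a set $\mathcal A$ of $n$ nodes, with each link ON with probability $p=\gamma/n$. Add a set $\mathcal B$ of $\lfloor na/d\rfloor$ nodes, joined to all of $\mathcal A$ by links that are always ON. We will let $n\to\infty$ with $d,\gamma,a$ fixed.

*A bound for any rule.* Fix the shared random bits. Nodes of $\mathcal B$ see nothing random, so their pointing is fixed. For $v\in\mathcal A$, let $b_v$ be the number of them that point at $v$, capped at $d$. The average of the $b_v$ is at most $a$. Let $Y_v\le b_v$ be the number of established links from $v$ to $\mathcal B$.

For a link $e$ inside $\mathcal A$, let $q_{v,e}$ be the probability that $v$ points along $e$, given that $e$ is ON. Under this condition the two ends decide independently. Since $q_{u,e}q_{v,e}\le\frac12(q_{u,e}^2+q_{v,e}^2)$,

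$$\mathbb E\,w(M)\le\sum_{v\in\mathcal A}\Big(\mathbb EY_v+\frac p2\sum_{e\ni v}q_{v,e}^2\Big).\tag{11}$$

Fix $v$, drop its subscript, and sort its probabilities as $q_1\ge\dots\ge q_{n-1}$. We use a prefix bound of the kind introduced by Border [16]. Among the first $i$ links, the number of ON links along which $v$ points is at most

$$\min\{\mathrm{Bin}(i,p),d-Y\}\le\min\{\mathrm{Bin}(i,p),d-b\}+b-Y.$$

With $g_l=\Pr(\mathrm{Bin}(l-1,p)<d-b)$, taking expectations gives $p\sum_{l\le i}(q_l-g_l)\le b-\mathbb EY$ for every $i$. Summation by parts then yields

$$\frac p2\sum_l(q_l^2-g_l^2)\le p\sum_lq_l(q_l-g_l)\le b-\mathbb EY.$$

So the term of $v$ in (11) is at most $b+\frac p2\sum_lg_l^2$. As $n\to\infty$, this tends to

$$\psi(b)=b+\tfrac12\,\mathbb E\min\{\Gamma_{d-b},\Gamma_{d-b}',\gamma\},\qquad\text{where }\Gamma_0=\Gamma_0'=0.$$

*The first claim.* Take $a=0$. The mean difference of the gamma law is $\mathbb E|\Gamma_d-\Gamma_d'|=2d\binom{2d}d4^{-d}$, so

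$$\psi(0)\le\frac d2\Big(1-\binom{2d}d4^{-d}\Big).$$

To bound $\mathrm{OPT}$, split the ON links at random into $d$ classes and take a maximal matching in each. The unmatched nodes of a class form an independent set in a random graph of mean degree about $\gamma/d$. Their fraction tends to zero as $\gamma\to\infty$. Hence $\liminf_n\mathbb E\,\mathrm{OPT}/n\to d/2$, and Lemma 6 applies.

*The second claim.* Take $a=\lceil d^{2/3}\rceil$ and $\gamma=d-a$. For $j\ge1$, let $\mathcal E$ be the event that $\min\{\Gamma_j,\Gamma_j'\}$ is below the median of $\Gamma_j$. It has probability $3/4$. Write

$$\mathbb E\{\min\{\Gamma_j,\Gamma_j'\}\mathbf 1_{\mathcal E}\}=\tfrac34j-\kappa_j\sqrt j,\qquad\kappa_0=0.$$

Conditioning on $\mathcal E$ lowers the minimum, so $\kappa_j\ge0$. As in (6), $\kappa_j\to\kappa$. Bounding the three-way minimum by $\gamma$ outside $\mathcal E$ gives

$$\psi(b)\le\tfrac58b+\tfrac18\gamma+\tfrac38d-\tfrac12\kappa_{d-b}\sqrt{d-b}.$$

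The $b_v$ have average at most $d-\gamma$, and all but a fraction $O(d^{-1/6})$ of them are at most $d^{5/6}$. Therefore, uniformly over rules,

$$\limsup_n\mathbb E\,w(M)/n\le d-\gamma/2-\tfrac12(\kappa-o(1))\sqrt d.\tag{12}$$

A central scheduler can take all ON links inside $\mathcal A$ and delete the excess at each node. The expected excess at a node is at most $\gamma/(4a)=O(d^{1/3})$, by the inequality $(x-a)^+\le x^2/(4a)$. At least $na-o(n)$ antennas of $\mathcal A$ remain free with probability tending to one.

List these antennas node by node and assign them cyclically to $\mathcal B$, until they run out or $\mathcal B$ is full. No pair is repeated, because $|\mathcal B|\ge d$ for large $n$. Hence

$$\liminf_n\mathbb E\,\mathrm{OPT}/n\ge\gamma/2+a-O(d^{1/3})=d-\gamma/2-O(d^{1/3}).$$

Since $d-\gamma/2\sim d/2$, comparing with (12) and applying Lemma 6 proves the claim. □

The next network has two clusters whose free capacities fluctuate, joined by a long narrow chain. The best flow through the chain depends on both clusters, and the middle of the chain can see neither. Private leaves supply the random capacities, as they also do in a lower bound of [10].

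***Lemma 8.*** There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$ and $1\le k\le d^2$,

$$\varepsilon_k(d)\ge c_0\min\{d^{-3/4},(dk)^{-2/3}\}.$$

**Proof**

*Construction.* Put

$$n=\big\lceil\max\{d^{1/2},(dk^4)^{1/3}\}\big\rceil,\qquad F=\lceil\sqrt{dn}\,\rceil,\qquad m=\lceil2\sqrt F\,\rceil,\qquad J=4k+1.$$

Then $F\le d^2$ and $km=O(n)$, and $m\le n$ for large $d$. Take layers $\mathcal A_0,\dots,\mathcal A_J$. The first two and the last two have $n$ nodes each, and the others have $m$ nodes each. Join $\mathcal A_{i-1}$ completely to $\mathcal A_i$ by a set $E_i$ of links that are always ON. Every layer node $v$ also has private leaves. Let $L_v$ be the number of its ON leaf links.

A node of $\mathcal A_0$ or $\mathcal A_J$ has $2d$ leaves, each ON with probability $1/2$. Its *spare capacity* is $b_v=\min\{n,(d-L_v)^+\}$. Let $A=\lfloor n\,\mathbb Eb_v\rfloor$, and write the total spare capacities of these two layers as $A+\xi$ and $A+\xi'$.

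Put $\varphi_1=\varphi_J=A$, and $\varphi_i=F$ for $1<i<J$. An inner layer $\mathcal A_i$ receives $\varphi_i+\varphi_{i+1}$ units of spare capacity, dealt cyclically to its nodes. A node that receives $b_v$ units has $d-b_v$ leaves, always ON. This is possible because $b_v\le d$. Indeed, $\lceil2F/m\rceil\le\lceil\sqrt F\,\rceil\le d$ in the narrow layers, and $\lceil(A+F)/n\rceil=O(\sqrt d)$ in the two wide inner layers.

Every link touches one of the $O(n)$ layer nodes, so $\mathrm{OPT}=O(dn)$.

*Fluctuations.* At an end node, $b_v=0$ with probability at least $1/2$, and $b_v\ge\sqrt d$ with probability bounded away from zero. Also $b_v\le|L_v-d|$. So $b_v$ has variance $\Theta(d)$ and third absolute central moment $O(d^{3/2})$.

The variables $\xi,\xi'$ are independent, with standard deviation $\Theta(F)$ and mean in $[0,1)$. By the Berry–Esseen theorem, for large $d$, each lies in each of the intervals $[F/2,F]$ and $[-F,-F/2]$ with probability at least an absolute constant $c_1>0$.

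*An upper bound for every $d$-matching.* Suppose that a layer node $v$ uses $j$ links of the sets $E_i$. It can then use at most $\min\{L_v,d\}-(j-b_v)^+$ ON leaf links. For an end node this uses $j\le n$.

Put $C=\sum_v\min\{L_v,d\}+\sum_i\varphi_i$ and $f_i=|M\cap E_i|-\varphi_i$. Summing over the layers gives

$$w(M)-C\le\sum_{i=1}^Jf_i-\sum_{i=1}^{J-1}(f_i+f_{i+1})^+-(f_1-\xi)^+-(f_J-\xi')^+.\tag{13}$$

Let $z=f_{2k+1}$. We may replace each positive part in (13) either by its argument or by zero.

- Keeping the arguments with $i=1,3,\dots,2k-1$ and $i=2k+2,2k+4,\dots,4k$ gives the bound $z$.
- Keeping the two end terms and the arguments with $i=2,4,\dots,2k$ and $i=2k+1,2k+3,\dots,4k-1$ gives the bound $\xi+\xi'-z$.

Thus

$$w(M)\le C+\min\{z,\ \xi+\xi'-z\}.\tag{14}$$

*A lower bound for the optimum.* Suppose that $|\xi|,|\xi'|\le F$, and let $\zeta=\min\{\xi,\xi'\}$. We select $\varphi_i+(-1)^{i+1}\zeta$ links of $E_i$. These numbers are nonnegative, fit the spare capacity of the end layers, and exactly fill that of the inner layers. They are at most $2F$ for $1<i<J$.

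To realize them, list the spare units of each inner layer in the cyclic order in which they were dealt. For $i=1,\dots,J-1$ in turn, take the required number of unused units of $\mathcal A_{i-1}$, grouped by node, and pair them with the first units of $\mathcal A_i$. For $E_J$, pair units of $\mathcal A_J$, grouped by node, with the remaining units of $\mathcal A_{J-1}$.

A group has at most $n$ units for $E_1$ and $E_J$, and at most $\lceil2F/m\rceil\le m$ units otherwise. It is therefore no larger than the opposite layer, and its partners are distinct nodes. Adding $\min\{L_v,d\}$ leaf links at every layer node gives

$$\mathrm{OPT}\ge C+\min\{\xi,\xi'\}.\tag{15}$$

*Locality.* Under a $k$-round rule, $z$ is determined by the nodes of $\mathcal A_{2k}\cup\mathcal A_{2k+1}$. They are at distance at least $2k>k$ from the ends of every random link. So $z$ is independent of $(\xi,\xi')$.

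By (14) and (15), $\mathrm{OPT}-w(M)\ge F/2$ in each of two cases:

- $z\le0$ and $\xi,\xi'\in[F/2,F]$;
- $z>0$ and $\xi,\xi'\in[-F,-F/2]$.

The expected loss is therefore at least $c_1^2F/2$. Relative to $\mathrm{OPT}=O(dn)$, this is

$$\Omega\big((dn)^{-1/2}\big)=\Omega\big(\min\{d^{-3/4},(dk)^{-2/3}\}\big).$$

Lemma 6 completes the proof. □

***Theorem 2.*** In the model of Section 2, the following hold.

(a) For every $d\ge1$,

$$\binom{2d}d4^{-d}\le\varepsilon_0(d)\le1-\beta_d .$$

Moreover, $\sqrt d\,\varepsilon_0(d)\to(1+\sqrt2)/(2\sqrt\pi)$ as $d\to\infty$.

(b) There are absolute constants $c_0>0$ and $d_0$ such that, for $d\ge d_0$ and $1\le k\le d^2$,

$$c_0\min\{d^{-3/4},(dk)^{-2/3}\}\le\varepsilon_k(d)\le37\,d^{-3/4}.$$

In particular, $\varepsilon_k(d)=\Theta(d^{-3/4})$ uniformly for $1\le k\le d^{1/8}$.

**Proof**

The upper bounds follow from Theorem 1 with large $V$, taking $d_0\ge400$. The lower bounds are Lemmas 7 and 8, and the limit in (a) uses (6). Finally, $(dk)^{-2/3}\ge d^{-3/4}$ exactly when $k\le d^{1/8}$. □

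The table evaluates part (a), with the bounds rounded outward.

| Antennas $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound on $\varepsilon_0(d)$ | 0.500 | 0.375 | 0.312 | 0.273 |
| Upper bound on $\varepsilon_0(d)$ | 0.568 | 0.433 | 0.363 | 0.319 |

Part (b) is an asymptotic statement. Its constant is not optimized, and for antenna counts like those in the table the silent rule has the better proven guarantee.

## 6. Conclusion

We have determined the cost of making the link selection of [1] local, for independent and non-interfering links. Without messages, the worst-case loss of capacity is asymptotic to $\kappa d^{-1/2}$. One broadcast price per satellite lowers it to order $d^{-3/4}$, and up to $d^{1/8}$ rounds cannot lower that order. LDLSA attains both upper bounds, with an additional $O(1/V)$ utility gap and no prior statistics.

Three questions remain open. We have no upper bound matching Lemma 8 when $k$ is much larger than $d^{1/8}$. We do not know whether the price functions can be computed in polynomial time. The effect of correlation between links is also unknown.
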